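# Convex Objectives for Second-Order Needle Variations in Driftless Systems: A Curvature Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which smooth driftless systems admit a convex cost that a single needle variation decreases, to first or second order, at every state near the target other than the target itself. Consider an underactuated system whose control vectors are independent at the target and whose Lie brackets, of any length, span the state space there. No positive definite quadratic cost has the required property. For convex costs, the answer depends on how the constant-control trajectories through the target bend. If some trajectory bends against each normal direction, a suitable convex cost exists, uniformly close to any given positive definite quadratic. If all of them bend strictly toward one normal direction, none exists. The first condition is necessary and sufficient for existence to persist under small perturbations of the dynamics. Existence follows from a global approximation theorem whose hypothesis is a dual form of the mode insertion Hessian. That theorem gives convex costs with descent on the whole state space for the differential drive and for chained systems of every dimension. Brockett's integrator, in its standard coordinates, has no such cost.

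## 1 Introduction

Needle variation methods compute feedback by inserting one constant action, for a short time, into a default control (Ansari and Murphey, 2016). For underactuated systems, the first-order sensitivity of the objective to this action vanishes at some states. Mamakoukas, MacIver and Murphey (2018) therefore add the second-order sensitivity, the mode insertion Hessian (MIH). They state that the two orders guarantee descent when first-order Lie brackets span the state space, and convergence when the objective is also convex. They leave longer brackets to future work.

### 1.1 The Role of a Convex Objective

The descent statement does not hold for every objective. Section 5.1 shows that it fails for the differential drive with the quadratic weights of that paper. Yet replacing the squared heading error by its fourth power restores descent everywhere and keeps the cost convex. For Brockett's integrator, which has the same bracket rank properties, no convex cost works.

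These examples raise a question that appears not to have been studied: *for which systems is there a convex cost that makes the second-order guarantee true?* The two requirements compete. The MIH must be negative in some direction, while convexity makes one of its two terms nonnegative.

### 1.2 Paper Contribution and Structure

We answer the question near the target for smooth, driftless, bracket-generating systems with independent control vectors, apart from a semidefinite borderline case (Theorem 2). The running and terminal costs are taken to be multiples of one function. The criterion uses only first derivatives of the control vectors, and the length of the brackets plays no role.

The main step is a global result (Theorem 1). It removes the states where descent fails from a cost with positive definite Hessian and superlinear growth, by an arbitrarily small change that preserves convexity. It requires bracket generation and one explicit inequality at those states.

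Section 2 reviews related work, and Section 3 presents the results. Section 4 derives convergence of the resulting feedback. Section 5 treats examples, including borderline systems of both kinds. The longer proofs are in the Appendix.

## 2 Existing Objectives for Controllable Systems

Underactuated driftless systems with independent control vectors have no smooth cost that can be decreased to first order at every state other than the target (Artstein, 1983; Brockett, 1983). Two remedies are closest to this work.

The first keeps the cost and lengthens the control sequence. Motta and Rampazzo (2016) show that the Euclidean distance to the target can be decreased along iterated Lie brackets. Their controls have four constant pieces for brackets of length two and ten for length three. Soravia (2019) gives second-order conditions, on a given function, under which a control with one switch crosses its level set.

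The second changes the cost. Quadratic costs can fail in model predictive control of nonholonomic systems (Müller and Worthmann, 2017), and costs adapted to a homogeneous approximation can succeed (Coron, Grüne and Worthmann, 2020; Krendelsberger et al., 2026). Those schemes optimize a control over a whole horizon. Nishimura et al. (2011) use a stochastic control Lyapunov function to stabilize Brockett's integrator with input noise.

None of these works asks for convexity together with descent by one constant action. The quantity that decides this question is classical. It is the second fundamental form of a plane field (Reinhart, 1977), or equivalently the normal part of the symmetric product (Lewis, 1998).

## 3 Needle Variation Controls Based on Curvature

### 3.1 First- and Second-Order Sensitivities

Consider the system

$$\dot x=h(x)u=\sum_{i=1}^M u_ih_i(x),\qquad x\in\mathbb R^N, \tag{1}$$

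with target $x=0$. For $w\in\mathbb R^M$, write $h_w=hw$, and let $e^{th_w}$ be its flow. For a vector field $Y$ and a function $V$, write $YV=\nabla V^TY$. The system is *bracket generating* at $x$ if the $h_i$ and their iterated Lie brackets span $\mathbb R^N$ there.

**Assumption 1.** The control vectors $h_i$ are smooth ($C^\infty$) on $\mathbb R^N$.

**Assumption 2.** The default control is zero, and

$$J=a\int_{t_o}^{t_f}V(x(t))\,dt+b\,V(x(t_f)),$$

where $a,b\ge0$ are not both zero. The function $V$ is a *convex cost*: it is convex and $C^2$, and $V(0)=0<V(x)$ for $x\neq0$.

Let $\rho=\nabla V(x)$, $\Omega=D^2V(x)$ and $c(t)=a(t_f-t)+b$. Inserting a constant control $u$ on $[\tau,\tau+\lambda]$ changes $J$ by

$$\int_0^\lambda c(\tau+s)\,(h_uV)(e^{sh_u}x)\,ds.$$

The mode insertion gradient and the MIH are therefore

$$\frac{dJ}{d\lambda_+}=c(\tau)\rho^Th_u,\qquad \frac{d^2J}{d\lambda_+^2}=c(\tau)H(u)-a\rho^Th_u,$$

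where

$$H(w)=h_w(h_wV)=h_w^T\Omega h_w+S_{x,\rho}(w),\qquad S_{x,\rho}(w)=\rho^TDh_w(x)\,h_w(x). \tag{2}$$

**Definition 1.** A state $x\ne0$ is *singular* for $V$ if $h(x)^T\rho=0$. It is a *trap* if, in addition, $H$ is positive semidefinite. It is a *strict trap* if $H$ is positive definite.

Traps are exactly the nonzero states at which neither order provides descent. At a strict trap every sufficiently short nonzero needle increases $J$, so higher-order sensitivities do not help. Replacing $V$ by $\chi\circ V$, with $\chi'>0$ on $(0,\infty)$, does not change the traps.

### 3.2 Dependence of Second-Order Descent on Curvature

The vector $Dh_w\,h_w$ is the acceleration of the trajectory with constant control $w$. When $h^T\rho=0$, the form $S_{x,\rho}$ measures how these trajectories bend in the normal direction $\rho$. For a convex cost, it is the only term in (2) that can be negative.

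**Proposition 1.** *Let $h(0)$ have rank $M<N$, and let $V$ be a convex cost. Let $\nu$ be a continuous nonvanishing field near $0$ with $h^T\nu=0$. For every small $\ell>0$, there is a state $x$ with $V(x)=\ell$ at which $\nabla V(x)$ is a positive multiple of $\nu(x)$. Moreover:*

1. *If $S_{x,\nu(x)}$ is positive semidefinite, $x$ is a trap. If it is positive definite, $x$ is a strict trap.*
2. *If $D^2V(0)\succ0$ and $\ell$ is small enough, $x$ is a strict trap.*

*Proof.* The set $\{V\le\ell\}$ is compact and convex, and it shrinks to $\{0\}$ as $\ell\to0$. Let $\Pi$ be the projection onto it. By Brouwer's theorem, $x\mapsto\Pi(x+\nu(x))$ has a fixed point. There, $\nu(x)$ is a nonzero outward normal, which gives the first claim. Statement 1 follows from (2). For statement 2, as $x\to0$ the form $H$ tends to $h_w(0)^TD^2V(0)h_w(0)$, which is positive definite. ∎

Every nonzero $\rho$ with $h(0)^T\rho=0$ extends to such a field $\nu$ by orthogonal projection. In particular, every positive definite quadratic cost has strict traps arbitrarily close to the target.

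**Definition 2.** The system satisfies the *saddle condition* if $S_{0,\rho}$ takes a negative value for every $\rho\neq0$ with $h(0)^T\rho=0$.

Since $\rho$ can be replaced by $-\rho$, this says that all these forms are indefinite.

### 3.3 Existence of Convex Objectives with Guaranteed Descent

Let $\mathbb R^N_*=\mathbb R^N\setminus\{0\}$. Let $\mathcal C$ be the class of $V\in C^1(\mathbb R^N)$ such that

- $V(0)=0$ and $\nabla V(0)=0$;
- $V$ is smooth with $D^2V\succ0$ on $\mathbb R^N_*$;
- $V(x)/|x|\to\infty$ as $|x|\to\infty$.

These functions are strictly convex. At a singular state, define the *dual insertion Hessian*

$$H^*(w)=(Dh_w^T\rho)^T\,\Omega^{-1}\,(Dh_w^T\rho)+S_{x,\rho}(w). \tag{3}$$

A large $\Omega$ hides the curvature term in $H$, but exposes it in $H^*$. We show that a negative direction of $H^*$ is enough to remove a trap.

The first ingredient is a feedback direction along which the linearized system is controllable. Results of this kind are due to Sontag (1992) and Coron (1994). We include a proof of the version needed here.

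**Proposition 2.** *Let the system be bracket generating at $x_0$, and let $h_w(x_0)\ne0$. There is a smooth field $Y=\sum_i u_i(x)h_i$, with $u(x_0)=w$, such that near $x_0$*

$$\operatorname{span}\{\operatorname{ad}_Y^kh_i:\ k\ge0,\ 1\le i\le M\}=\mathbb R^N. \tag{4}$$

*Proof.* See the Appendix. ∎

The second ingredient removes traps wherever a single such direction is available.

**Proposition 3.** *Let $V$ be smooth on an open set $O$, with $\nabla V\ne0$ and $\Omega=D^2V\succ0$. Let $Y=\sum_i u_i(x)h_i$ satisfy (4) on $O$. Suppose that $G=\nabla(YV)$ satisfies*

$$G^T\Omega^{-1}G<G^TY\quad\text{on }O. \tag{5}$$

*For every compact $C\subset O$ and $\varepsilon>0$, there is a smooth $\hat V$, equal to $V$ outside a compact subset of $O$, that has no trap in $C$ and satisfies*

$$\|\hat V-V\|_{C^1}\le\varepsilon,\qquad 0\prec D^2\hat V\preceq D^2V+\varepsilon I.$$

*Proof.* See the Appendix. ∎

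The construction makes $V$ constant along $Y$ in a thin slab, and inequality (5) keeps it convex. Condition (4) prevents singular states from filling any arc of $Y$ in the slab. The cost can then be made concave along $Y$ at all of them.

A negative direction of $H^*$ need not admit a continuous choice over all traps. We therefore join several local constructions, using their Legendre transforms.

**Theorem 1.** *Let $V_0\in\mathcal C$, and let $K\subset\mathbb R^N$ be closed. Suppose that at every trap of $V_0$ in $K$, system (1) is bracket generating and $H^*$ takes a negative value. Then for every $\varepsilon>0$ there is a convex cost $V\in\mathcal C\cap C^\infty(\mathbb R^N)$, with $\sup|V-V_0|\le\varepsilon$, that has no trap in $K$.*

*Proof.* See the Appendix. ∎

**Theorem 2.** *Let $h(0)$ have rank $M<N$, and let system (1) be bracket generating at $0$.*

1. *Suppose that the saddle condition holds, and let $V_0$ be a positive definite quadratic. There is a ball about $0$ such that $V_0$ is a uniform limit of smooth convex costs with no trap in that ball.*
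2. *Suppose that $S_{0,\rho}\succ0$ for some $\rho$ with $h(0)^T\rho=0$. Then every convex cost has strict traps arbitrarily close to $0$.*
3. *The saddle condition holds if and only if every system in some $C^\infty$ neighborhood of (1) admits a convex cost with no trap near $0$.*

*Proof.* For statement 1, compactness of the unit sphere gives $\mu>0$ and a closed ball $K$ about $0$ such that

$$\min_{|w|=1}S_{x,\rho}(w)\le-\mu|\rho|\qquad\text{whenever }x\in K,\ h(x)^T\rho=0.$$

The first term of (3) is $O(|\rho|^2)$ for $|w|=1$, and $\rho\to0$ as $x\to0$. Bracket generation is an open condition. After shrinking $K$, Theorem 1 applies.

Statement 2 follows from Proposition 1, with $\nu(0)=\rho$.

For statement 3, the rank, bracket and saddle conditions persist under small perturbations, so statement 1 gives one implication. Conversely, suppose that $S_{0,\rho}\succeq0$ for some nonzero $\rho$ with $h(0)^T\rho=0$. Choose linear functions $\ell_i$ with $\ell_i(h_j(0))=\delta_{ij}$. Near $0$, replace $h_i$ by $h_i+\varepsilon\ell_i(x)\rho$. This preserves $h(0)$ and adds $\varepsilon|\rho|^2|w|^2$ to $S_{0,\rho}$. Statement 2 then applies for all small $\varepsilon>0$. ∎

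The criterion gives a threshold on the number of states. The saddle condition requires the linear map $\rho\mapsto S_{0,\rho}$, on the $(N-M)$-dimensional normal space, to be injective and not onto. Hence it requires

$$N<\tfrac12M(M+3). \tag{6}$$

If (6) fails, the map is onto for an open dense set of first derivatives $Dh_i(0)$, and statement 2 applies.

If (6) holds, a local quadratic change of coordinates achieves the saddle condition. Indeed, $x\mapsto x+\frac12Q(x,x)$ adds $\rho^TQ(h_w,h_w)$ to $S_{0,\rho}(w)$. One can therefore turn $\rho\mapsto S_{0,\rho}$ into an injection into the traceless forms. Like convexity itself, the criterion depends on the coordinates.

## 4 Control Synthesis

A cost without traps yields convergent feedback by the usual trust-region argument (Conn, Gould and Toint, 2000).

**Algorithm 1.** At the current state $x\ne0$:

1. Form the model $m_x(w)=\rho^Th_w+\frac12H(w)$.
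2. For $\delta=1,\frac12,\frac14,\dots$, find a minimizer $w$ of $m_x$ over $|w|\le\delta$.
3. Accept the first $w$ for which the arc $e^{th_w}x$, $0\le t\le1$, exists, stays in $\{V\le2V(x)\}$, and ends with cost at most $V(x)+\frac12m_x(w)$.
4. Apply $u=w/\lambda$ for a duration $\lambda$ long enough to meet the input bound.

**Proposition 4.** *Let $V$ be a smooth convex cost with no trap in $\{V\le\ell\}$. From every state in this set, the trajectory of Algorithm 1 converges to $0$.*

*Proof.* Fix $\bar x\ne0$ in the set. There is $\gamma>0$ such that $\min_{|w|\le\delta}m_x\le-\gamma\delta^2$ for all $x$ near $\bar x$ and all small $\delta$. If $\bar x$ is not singular, this follows from the linear term. Otherwise, take a negative direction of $H$, with the sign that makes the linear term nonpositive.

The Taylor error is uniformly $O(\delta^3)$. Hence some fixed dyadic radius $\delta_1$ passes the test for all $x$ near $\bar x$. Each step from such a state lowers $V$ by at least $\gamma\delta_1^2/2$, so the iterates cannot accumulate at $\bar x$. By compactness they tend to $0$, and Step 3 gives the same for the arcs between them. ∎

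## 5 Results for Example Systems

### 5.1 2D Kinematic Differential Drive

Take the state $(x_1,x_2,\theta)\in\mathbb R^3$, with forward speed and turning rate as inputs:

$$h_w=(w_1\cos\theta,\ w_1\sin\theta,\ w_2).$$

Mamakoukas et al. (2018) use the running cost $V=\frac12(10x_1^2+10x_2^2+1000\theta^2)$ and no terminal cost. Each state $(0,y,0)$ with $y\neq0$ is singular, and there

$$H(w)=10w_1^2+10y\,w_1w_2+1000w_2^2.$$

This form is positive definite for $|y|<20$.

Long needles do not help. After a constant control has turned the vehicle through an angle $\theta$, its displacement lies along the line at angle $\theta/2$. Twice the change in $V$ is thus at least $1000\theta^2-10y^2\sin^2(\theta/2)\ge0$. So Proposition 5 and Theorem 1 of that paper do not hold as stated. With lengths in millimetres, these states lie inside the success radius of 51.6 mm used in its simulations.

The convex cost $V=x_1^2+x_2^2+\theta^4$ has the same singular states. There $H(w)=2w_1^2+2y\,w_1w_2$ is indefinite, so this cost has no trap.

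Theorem 1 gives much more. For any $V_0\in\mathcal C$, the lateral component $\rho_\perp=-\rho_1\sin\theta+\rho_2\cos\theta$ is nonzero at singular states, and

$$H^*(w)=\rho_\perp^2(\Omega^{-1})_{33}\,w_1^2+\rho_\perp w_1w_2$$

is indefinite. Hence *every function in $\mathcal C$ is a uniform limit of smooth convex costs with no trap in $\mathbb R^3$.*

### 5.2 3D Kinematic Rigid Body

Consider the rigid body of Mamakoukas et al. (2018), which has no sway or yaw input and is bracket generating. Use position and roll–pitch–yaw angles as local coordinates. The inputs are the body velocities $v_1,v_3,\omega_1,\omega_2$.

At the origin, the normal directions are lateral position $y$ and yaw $\psi$. Constant controls give $\ddot y=-\omega_1v_3$ and $\ddot\psi=\omega_1\omega_2$, so

$$S_{0,\rho}=\omega_1(\rho_\psi\omega_2-\rho_yv_3).$$

The saddle condition holds. Some convex cost in these coordinates therefore has no trap near the target pose.

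### 5.3 Nonholonomic Integrators

**Proposition 5.** *Let the system $\dot\xi=u$, $\dot z=A(\xi)u$ be smooth and bracket generating at $0$. If the saddle condition holds, there is a smooth convex cost with no trap in the whole state space. If $A$ is linear in $\xi$ and the saddle condition fails, every convex cost has traps arbitrarily close to $0$.*

*Proof.* A linear change of coordinates gives $A(0)=0$. Let

$$U=F(\xi)+\sqrt{1+|z|^2}-1,\qquad F(\xi)=\tfrac k2|\xi|^2+f(|\xi|^2).$$

Here $f$ is smooth, convex, nondecreasing and zero near $0$. Take $k$ large, and let $f$ grow fast enough that $|\nabla F(\xi)|>\|A(\xi)\|$ for $\xi\ne0$.

Since $\zeta=\nabla_zU$ has norm less than one, singular states have $\xi=0$. There $Dh_w^T\rho$ has only $\xi$-components, and

$$\min_{|w|=1}H^*(w)\le C|\zeta|^2/k-\mu|\zeta|<0$$

for large $k$, with $C,\mu>0$ independent of $k$ and $z$. The function $V_0=U+U^2$ belongs to $\mathcal C$ and has the same singular states. Its form $H^*$ is at most $1+2U$ times that of $U$. Bracket generation holds on $\{\xi=0\}$ by translation invariance in $z$. Apply Theorem 1 with $K=\mathbb R^N$.

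If $A$ is linear, the field $\nu=(-A(\xi)^T\zeta,\zeta)$, with $\zeta$ constant, has $S_{x,\nu}(w)=\zeta^TA(w)w$ at every state. The second claim follows from Proposition 1. ∎

Brockett's integrator, $\dot z=\xi_1u_2-\xi_2u_1$, has $S=0$, so every convex cost has traps. The equivalent system $\dot z=\xi_1u_2$ has a convex cost with none. So does $\dot z=\xi_2u_1+(\xi_1+\xi_1^{s-1})u_2$ for every $s\ge3$, although it needs brackets of length $s$ at the target.

### 5.4 Chained Systems

Chained systems are local normal forms for cars with trailers:

$$\dot\xi=u_1,\qquad \dot z_0=u_2,\qquad \dot z_k=z_{k-1}u_1\quad(1\le k\le n).$$

They are bracket generating everywhere. For $n\ge2$, some normal form $S_{0,\rho}$ with $\rho\ne0$ vanishes and none is definite. Like Brockett's integrator, they lie between statements 1 and 2 of Theorem 2.

**Proposition 6.** *Every chained system has a smooth convex cost with no trap in the whole state space.*

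*Proof.* Let $A$ be the shift matrix, with $Ae_k=e_{k+1}$ for $k<n$ and $Ae_n=0$. Take $V_0=\frac12\xi^2+\frac12z^TP^{-1}z$ with $P\succ0$, and put $\zeta=P^{-1}z$. At a singular state, $\zeta_0=0$ and $\xi+\zeta^TAz=0$, so $\zeta\ne0$. Equation (3) gives

$$H^*(w)=w_1^2\,\zeta^T(A^2P+APA^T)\zeta+\zeta_1w_1w_2.$$

This is indefinite if $\zeta_1\neq0$. By Theorem 1, it suffices to choose $P$ so that the coefficient of $w_1^2$ is negative definite on $\{\zeta_0=\zeta_1=0\}$.

Suppose that no such $P$ exists. Separation of convex cones gives a nonzero $Z\succeq0$, with rows $0$ and $1$ equal to zero, such that $\operatorname{tr}\big(Z(A^2P+APA^T)\big)\ge0$ for all $P\succ0$. Hence the matrix

$$E_{ij}=Z_{i,j+2}+2Z_{i+1,j+1}+Z_{i+2,j}$$

is positive semidefinite, where entries of $Z$ beyond index $n$ are zero. Let $k\ge2$ be the least index with $Z_{kk}>0$. All earlier rows of $Z$ vanish. So $E_{k-2,k-2}=0$, while $E_{k-2,k}=Z_{kk}>0$. This contradicts $E\succeq0$. ∎

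## 6 Conclusion

For driftless, underactuated, bracket-generating systems with independent control vectors, the saddle condition characterizes when convex costs with second-order descent exist robustly near the target. When it holds, one constant action per step suffices, however long the required brackets are. The dual insertion Hessian extends the construction to the whole state space in several standard examples.

The semidefinite borderline is not classified here, and Sections 5.3 and 5.4 show that both outcomes occur in it. The general construction gives no convergence rate, since the negative eigenvalues it produces may be very small. Drift and obstacles remain to be treated.

## Appendix: Derivations and Proofs

### A.1 Proof of Proposition 2

For a smooth control $u(t)$ with $u(0)=w$, solve

$$\dot x=\sum_iu_ih_i(x),\qquad\dot\rho=-\sum_iu_iDh_i(x)^T\rho \tag{7}$$

from $(x_0,\rho_0)$. For a vector field $X$, put $F_X(t)=\rho(t)^TX(x(t))$. Call a function *flat* if it vanishes with all its derivatives at $t=0$. Let $E(u)$ be the subspace of those $\rho_0$ for which every $F_{h_i}$ is flat. Choose $u$ to minimize $\dim E(u)$.

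For some $k$, the subspace $E(u)$ is already determined by the derivatives of order at most $k$. Let $\mathcal U$ be the set of smooth controls with the same $k$-jet as $u$ at $0$. For $v\in\mathcal U$ we have $E(v)\subset E(u)$, and equality holds by minimality.

Fix $\rho_0\in E(u)$. Let $\mathcal A$ be the set of fields $X$ such that $F_X$ is flat for every $v\in\mathcal U$. It contains the $h_i$. Take $X\in\mathcal A$, $v\in\mathcal U$ and an integer $m>k$. Differentiating $F_X$ along the controls $v+\epsilon t^me_i$ at $\epsilon=0$ shows that

$$\int_0^tR(t,s)s^m\,ds$$

is flat. By variation of constants in (7), the kernel $R$ is smooth and independent of $m$, and $R(t,t)=F_{[h_i,X]}(t)$.

Let $R_d$ be the homogeneous Taylor term of $R$ of degree $d$. Then $\int_0^1R_d(1,s)s^m\,ds=0$ for all $m>k$. Taking linear combinations gives $\int_0^1R_d(1,s)^2s^{k+1}\,ds=0$, so $R_d=0$. Thus $[h_i,X]\in\mathcal A$. Bracket generation now forces $\rho_0=0$, so $E(u)=\{0\}$.

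Since $\dot x(0)\neq0$, there is a smooth function $\vartheta$ near $x_0$ with $\vartheta(x(t))=t$ for small $|t|$. Put $Y=\sum_i(u_i\circ\vartheta)h_i$.

Suppose that $\rho_0$ annihilates all $\operatorname{ad}_Y^jh_i(x_0)$. Solve $\dot{\tilde\rho}=-DY^T\tilde\rho$ along $x(t)$ from $\rho_0$. Each function $\tilde\rho^Th_i$ is then flat. The equation for $\tilde\rho$ differs from (7) by smooth multiples of these functions, so $\tilde\rho-\rho$ is flat. Hence $\rho_0\in E(u)=\{0\}$. This proves (4) at $x_0$, and therefore nearby. ∎

### A.2 Proof of Proposition 3

**Coordinates.** By (5), $Y(YV)=G^TY>0$. So $\Sigma=\{YV=0\}$ is a hypersurface transverse to $Y$. Choose a compact neighborhood $B$ of $C\cap\Sigma$ in $\Sigma$. Choose $\beta\in C_c^\infty(\Sigma,[0,1])$ equal to one near $B$.

The flow of $Y$ gives a thin tube over a relatively compact neighborhood of $\operatorname{supp}\beta$ in $\Sigma$. By the Morse lemma along the orbits, the tube has coordinates $(s,\sigma)$, with $\sigma\in\Sigma$, in which

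$$V=V(\sigma)+\tfrac12s^2,\qquad Y=\eta\,\partial_s,\qquad\eta>0.$$

On $\Sigma$, we have $G=\eta\nabla s$ and $G^TY=\eta^2$. Thus (5) gives $\nabla s^T\Omega^{-1}\nabla s<1$, which means

$$\Omega-\nabla s\,\nabla s^T\succ0. \tag{8}$$

Make the tube so thin that (8) holds uniformly in it and every point of $C$ in it has $\sigma\in B$. At points of $C$ outside the tube, $YV\ne0$.

**Flattening.** Given $\delta>0$, choose an even $\omega\in C_c^\infty(\mathbb R)$ with $\omega''=1$ on $[-1,1]$ and $-\delta\le\omega''<1$ elsewhere. To obtain it, choose an even, compactly supported $\omega''$ with these bounds and zero integral, and integrate twice. For small $d>0$, set

$$\tilde V=V-\beta(\sigma)\,d^2\omega(s/d).$$

As $d\to0$, we have $\tilde V\to V$ in $C^1$, and

$$D^2\tilde V=\Omega-\beta\,\omega''(s/d)\,\nabla s\,\nabla s^T+O(d).$$

Choose $\delta$ small, and then $d$ small. By (8), $\tilde V$ satisfies the required estimates with $\varepsilon/2$, and $\nabla\tilde V\ne0$. Where $\beta=1$, the derivative $\partial_s\tilde V$ vanishes for $|s|\le d$ and has the sign of $s$ for $|s|>d$.

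Let $\Gamma$ be the compact set of points in the slab $[-d,d]\times B$ where all $h_i\tilde V$ vanish. It contains every point of $C$ where they all vanish.

The set $\Gamma$ contains no arc of an orbit of $Y$. Indeed, near an interior point of such an arc, $Y\tilde V\equiv0$. Hence, on the arc,

$$(\operatorname{ad}_Y^kh_i)\tilde V=Y^k(h_i\tilde V)=0$$

for all $k$ and $i$. By (4), this contradicts $\nabla\tilde V\ne0$.

**Removing the traps.** Choose a smooth $\psi\ge0$ whose zero set is $\Gamma$. Its integrals in $s$ over $[0,d]$ and $[-d,0]$ are positive continuous functions of $\sigma\in B$. Scale $\psi$ so that both exceed $d$. Define $\phi$ near the slab by

$$\partial_s^2\phi=\psi-1,\qquad\phi=\partial_s\phi=0\ \text{ at }s=0,$$

and extend it with compact support in $O$. Then $\partial_s\phi$ has the sign of $s$ at $s=\pm d$, for $\sigma\in B$.

Put $\hat V=\tilde V+\gamma\phi$. The required estimates hold for small $\gamma>0$. Suppose that $\hat V$ has traps $x_\gamma\in C$ for a sequence $\gamma\to0$. A subsequence converges to a point of $\Gamma$. Passing to a further subsequence leaves two cases.

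- If $|s(x_\gamma)|\ge d$, the limit has $|s|=d$. For small $\gamma$, the derivative $\partial_s\hat V=\partial_s\tilde V+\gamma\partial_s\phi$ is then nonzero at $x_\gamma$. So $x_\gamma$ is not singular.
- If $|s(x_\gamma)|<d$, then $\partial_s^2\hat V=\gamma(\psi-1)<0$ at $x_\gamma$ for small $\gamma$. Since $x_\gamma$ is singular, $H(u(x_\gamma))=Y(Y\hat V)=\eta^2\partial_s^2\hat V<0$.

Both cases contradict the definition of a trap. ∎

### A.3 Proof of Theorem 1

We use the following facts about the Legendre transform $V^*(\rho)=\sup_x(\rho^Tx-V(x))$. It is an involution of $\mathcal C$, the maps $\nabla V$ and $\nabla V^*$ are inverse homeomorphisms, and the Hessians at corresponding nonzero points are inverse matrices. These facts follow from Rockafellar (1970, Section 26) and the inverse function theorem. The transform also preserves uniform distances.

A positive smooth function on $\mathbb R^N_*$ is called *small* if its $C^2$ norm satisfies a prescribed positive bound on each member of a locally finite family of compact sets. A partition of unity with small coefficients produces such a function for any prescribed bounds.

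For a symmetric matrix $B$, define

$$q(x,\rho,B)=\min_{|w|=1}\big[h_w(x)^TBh_w(x)+S_{x,\rho}(w)\big].$$

This function is continuous, and it is nondecreasing in $B$. A singular state is a trap exactly when $q(x,\nabla V,D^2V)\ge0$.

Let $T$ be the set of traps of $V_0$ in $K$. It is closed in $\mathbb R^N_*$. Put

$$W_0=V_0^*,\qquad y=\nabla W_0,\qquad Z=\{\rho\ne0:\ h(y(\rho))^T\rho=0\}.$$

Call a vector $b$ *useful* at $\rho$ if, for some $\Lambda\ge0$,

$$q\big(y(\rho),\rho,(D^2W_0(\rho)+\Lambda bb^T)^{-1}\big)<0.$$

This condition is open in $(\rho,b)$ and is unchanged by nonzero scaling of $b$.

**Step 1: Local directions.** At $x_0\in T$, choose $w$ with $H^*(w)<0$. Then $h_w(x_0)\neq0$, and Proposition 2 gives a field $Y$. Since $x_0$ is singular, $G=\nabla(YV_0)$ equals $\Omega h_w+Dh_w^T\rho$ there. Consequently,

$$G^T\Omega^{-1}G-G^TY=H^*(w)<0.$$

So (4) and (5) hold on a relatively compact neighborhood of $x_0$ in $\mathbb R^N_*$.

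Triangulate $\mathbb R^N_*$ finely, subordinate to these neighborhoods and the complement of $T$. In the barycentric subdivision, take the open vertex stars that meet $T$. Group them by the dimension of the original simplex. This gives open sets $O_1,\dots,O_n$, with $n=N+1$, that cover $T$. Each $O_j$ is a locally finite disjoint union of relatively compact open sets, called its pieces. It carries a field $Y_j$ satisfying (4) and (5).

Choose smooth functions $\beta_j$ on $\mathbb R^N_*$ with the following properties:

- the sets $\{\beta_j>0\}$ cover $\nabla V_0(T)$;
- for $Q_j=\{\beta_j\ge0\}$, the set $y(Q_j)$ lies in $O_j$ and meets each piece in a compact set.

Fix a neighborhood $C_j\subset O_j$ of $y(Q_j)$ that also meets each piece in a compact set.

On $\nabla V_0(O_j)$, let $f_j(\rho)=\rho^TY_j(y(\rho))$. Then $\nabla f_j=\Omega^{-1}G$, where $G=\nabla(Y_jV_0)$. This vector is useful at points of $Z$. Indeed, as $\Lambda\to\infty$,

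$$(\Omega^{-1}+\Lambda\nabla f_j\nabla f_j^T)^{-1}\longrightarrow\Omega-\frac{GG^T}{G^T\Omega^{-1}G}.$$

With this limiting matrix, the form defining $q$, evaluated on the coefficient vector of $Y_j$, equals

$$G^TY_j-\frac{(G^TY_j)^2}{G^T\Omega^{-1}G},$$

which is negative by (5).

Set $g_j=\kappa_jf_j$, extended by zero. Here $\kappa_j\ge0$ is smooth, positive on $Q_j$, and compactly supported in the image of each piece. On $Z$, we have $\nabla g_j=\kappa_j\nabla f_j$. Put $g_0=\beta_0=0$ and $Q_0=\mathbb R^N_*$.

Choose $\kappa_1,\dots,\kappa_n$ in turn, each sufficiently small on each piece. Openness and compactness then give

$$\nabla g_j-\nabla g_l\ \text{ is useful on }Z\cap Q_j\cap Q_l,\qquad0\le j<l\le n. \tag{9}$$

Also, on every compact subset of $\mathbb R^N_*$,

$$|g_j(\rho)|\le C\,|h(y(\rho))^T\rho|. \tag{10}$$

**Step 2: Local costs.** For a small positive function $r$, define

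$$W_j=W_0+r^2g_j+r^3\beta_j,\qquad1\le j\le n.$$

If $r$ is small enough, then $W_j$, extended by $W_j(0)=0$, belongs to $\mathcal C$. Moreover, $W_j^*$ satisfies (5) with $Y_j$ near $C_j$.

Apply Proposition 3 to $W_j^*$ in each piece, and transform back. A modification supported in a compact set $E$ changes the transform only on $\nabla W_j^*(E)$. The upper bound on the Hessian becomes a lower bound under inversion. With sufficiently small tolerances, we obtain $U_j\in\mathcal C$ such that $U_j^*$ has no trap in $C_j$, and

$$|U_j-W_j|+|\nabla U_j-\nabla W_j|\le r^4,\qquad D^2U_j\succeq D^2W_j-rI. \tag{11}$$

Put $U_0=W_0$ and $b_{jl}=\nabla U_j-\nabla U_l$.

*Claim.* If $r$ is small enough, the following holds at every $\rho\neq0$. Let $\pi$ be a probability vector supported on the indices that maximize $U_j(\rho)$. Suppose that $x=\sum_j\pi_j\nabla U_j(\rho)$ lies in $K$ and satisfies $h(x)^T\rho=0$. Then $q(x,\rho,B_\Lambda^{-1})<0$ for some $\Lambda\ge0$, where

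$$B_\Lambda=\sum_j\pi_jD^2U_j+\Lambda\sum_{j<l,\ \pi_j\pi_l>0}b_{jl}b_{jl}^T.$$

It suffices to prove this on a given compact set $L\subset\mathbb R^N_*$ when $\|r\|_{C^2(L)}$ is small, uniformly in the choice of the $U_j$. Suppose that it fails along a sequence with $\|r\|_{C^2(L)}\to0$. We may assume that $\rho\to\bar\rho$ and that the support of $\pi$ is fixed.

At $\rho$, equation (11) gives

$$\nabla U_j=y+r^2\nabla g_j+2rg_j\nabla r+o(r^2).$$

Let $e=|h(y)^T\rho|$. By (10), we have $e\le C|x-y|\le C'r^2+o(1)e$. So $e$ and all the $g_j$ are $O(r^2)$. Therefore $\bar\rho\in Z$, and

$$U_j=W_0+r^3\beta_j+O(r^4),\qquad\nabla U_j=y+r^2\nabla g_j+o(r^2).$$

Every index in the support of $\pi$ thus maximizes $\beta_j(\bar\rho)$. Since $\beta_0=0$, it satisfies $\bar\rho\in Q_j$. There are three cases.

- *The support is $\{0\}$.* Failure of the claim means that $x=y(\rho)\in T$, so $y(\bar\rho)\in T$. Then some $\beta_j(\bar\rho)$ is positive, and the index $0$ is not a maximizer.
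- *The support is $\{j\}$, with $j\ge1$.* Eventually $x\in C_j$, and failure of the claim makes $x$ a trap of $U_j^*$.
- *The support contains two indices $j<l$.* Then $b_{jl}/r^2$ tends to the useful vector in (9). Also $\sum_i\pi_iD^2U_i\succeq D^2W_0(\bar\rho)-o(1)I$. So the claim eventually holds with $\Lambda=\Lambda_0/r^4$, for a fixed large $\Lambda_0$.

Each case is a contradiction, and the claim follows. Fix $r$ and the $U_j$.

**Step 3: Joining the local costs.** For a small positive function $\tau$, take the smoothed maximum

$$W=\tau\log\sum_{j=0}^ne^{U_j/\tau}.$$

Let $\pi_j=e^{(U_j-W)/\tau}$ and $\mathcal E=-\sum_j\pi_j\log\pi_j$, so that $0\le\mathcal E\le\log(n+1)$. Differentiation gives

$$\nabla W=\sum_j\pi_j\nabla U_j+\mathcal E\nabla\tau,$$

$$D^2W=\sum_j\pi_jD^2U_j+\mathcal E D^2\tau+\frac1\tau\sum_{j<l}\pi_j\pi_l\,\tilde b_{jl}\tilde b_{jl}^T, \tag{12}$$

where $\tilde b_{jl}=b_{jl}-\log(\pi_j/\pi_l)\nabla\tau$. If $r$ and then $\tau$ are small enough, $W$ extends to a member of $\mathcal C$, and $\sup|W-W_0|\le\varepsilon/2$.

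We show that $W^*$ has no trap in $K$ when $\tau$ is small enough. Again it suffices to consider gradients $\rho$ in a compact set $L\subset\mathbb R^N_*$. Suppose that $x=\nabla W(\rho)\in K$ is a trap along a sequence with $\|\tau\|_{C^2(L)}\to0$. Pass to limits $\bar\rho$ and $\bar\pi$.

The vector $\bar\pi$ is supported on the maximizers of $U_j(\bar\rho)$. The states converge to $\bar x=\sum_j\bar\pi_j\nabla U_j(\bar\rho)$, which lies in $K$ and satisfies $h(\bar x)^T\bar\rho=0$. The claim gives $\Lambda$ with $q(\bar x,\bar\rho,B_\Lambda^{-1})<0$.

Whenever $\bar\pi_j\bar\pi_l>0$, we have $\pi_j\pi_l/\tau\to\infty$ and $\tilde b_{jl}\to b_{jl}(\bar\rho)$. So (12) gives $D^2W(\rho)\succeq B_\Lambda-o(1)I$. Hence $q(x,\rho,(D^2W)^{-1})<0$ eventually, a contradiction.

Thus $\bar V=W^*$ belongs to $\mathcal C$, has no trap in $K$, and is within $\varepsilon/2$ of $V_0$.

**Step 4: Smoothness at the target.** For $k\ge1$, choose a smooth convex function $\chi_k$ that vanishes on $(-\infty,2^{-k-1}\varepsilon]$ and has slope one on $[2^{-k}\varepsilon,\infty)$. Each $\chi_k\circ\bar V$ is smooth on $\mathbb R^N$.

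Choose $a_k>0$ with $\sum_k a_k=1$, decreasing so fast that $V=\sum_ka_k\,\chi_k\circ\bar V$ converges with all derivatives on compact sets. The function $\chi=\sum_ka_k\chi_k$ is convex. On $(0,\infty)$ it is smooth, with $\chi'>0$ and $|\chi(t)-t|\le\varepsilon/2$. Hence $V=\chi\circ\bar V$ lies in $\mathcal C\cap C^\infty(\mathbb R^N)$, has the same traps as $\bar V$, and is within $\varepsilon$ of $V_0$. ∎
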